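\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{coro}[theo]{Corollary}
\newtheorem{prop}[theo]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}[theo]{Definition}
\newtheorem{hypo}[theo]{Hypothesis}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\Tr}{Tr}

\title[Estimating the weak Null Space constant]{Linear programming estimates the weak Null Space constant within the fourth root of the sparsity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Given $X\in\R^{n\times p}$ and a set $T$ of $s$ indices, let $C(T)$ be the best constant in the inequality $\|h_T\|_2\le C\|h_{T^c}\|_1/\sqrt s$ on the kernel of $X$. The weak Null Space Property bounds $C(T)$ for most $T$, without saying for which ones. We show that, for every matrix and every support, one linear program of polynomial size gives a number between $C(T)$ and $s^{1/4}C(T)$. Sampling supports gives the same factor for the constant of the weak Null Space Property, up to a small slack in the proportion of supports. If $X$ has the Null Space Property of order $k$ with constant $1$, exact recovery can thus be certified on each support of size less than $k^{2/3}$. Under the planted clique hypothesis, the exponents $1/4$ and $2/3$ are optimal in polynomial time. Linear programs of size $p^{O(r)}$ reduce the factor to $O((1+s/r)^{1/4})$. Finally, for unit columns with coherence $\mu$ and $p\ge 2n$, we give a closed-form certificate for most supports when $s^3\mu^4\log p$ is small.
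\end{abstract}

\maketitle

\section{Introduction}

\subsection{Motivations}
In Compressed Sensing, one observes $y=X\beta$, where $X\in\R^{n\times p}$, $n\le p$, and $\beta$ is sparse. The standard decoder is Basis Pursuit,
\begin{align*}
\min_{b\in\R^p}\ \|b\|_1\quad\text{s.t.}\quad Xb=y .
\end{align*}
It recovers every vector supported in a set $T$ of size $s$ as soon as
\begin{align}\label{nsp}
\|h_T\|_2\le C\,\|h_{T^c}\|_1/\sqrt s\qquad\text{for all } h\in\Ker(X)
\end{align}
with $C<1$. The Null Space Property (NSP) asks for \eqref{nsp} on all supports of size $s$. Random matrices satisfy it for $s$ almost proportional to $n$. The difficulty is to know whether a given matrix does. The $\ell_1$ form of the property is coNP-complete \cite{TP}, and the convex tests of Juditsky and Nemirovski \cite{JN} and of d'Aspremont and El Ghaoui \cite{AE} are only guaranteed to reach the square root of the order of restricted isometry.

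The coherence, on the other hand, is easy to compute, and it controls most submatrices of $X$ \cite{Tropp08,CP,CD}. This led Chr\'etien and Ho \cite{CH} to introduce the weak NSP, in which \eqref{nsp} is required for most supports only. They derive it from a small coherence; their assumptions include $\mu=O(s^{-2})$. Recovery on random supports is still an active subject, see e.g.\ \cite{Chen}.

Two questions remain. First, a statement about most supports says nothing about the support at hand, which is often structured or selected from the data. Can \eqref{nsp} be checked on that support? Second, the coherence only gives a sufficient condition. How well can the constant of the weak NSP be computed for an arbitrary matrix?

\subsection{Goal of the paper}
We answer both questions, with an exponent that is optimal under the planted clique hypothesis. Let $C(T)$ be the best constant in \eqref{nsp}. Our main result is that, for every $X$ and every $T$, the linear program
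\begin{align}\label{lp}
\Lambda_1(T)=\sup\Big\{\sum_{i\in T}Z_{ii}\ :\ Z=Z^t,\quad XZ=0,\quad \sum_{j,l\notin T}|Z_{jl}|\le 1\Big\}
\end{align}
satisfies
\begin{align*}
C(T)\ \le\ \sqrt{s\,\Lambda_1(T)}\ \le\ s^{1/4}\,C(T).
\end{align*}
The factor does not depend on $n$ or $p$, and nothing is assumed about $X$. The program is the first level of a hierarchy (Theorem \ref{main}).

By sampling supports, one estimates the constant of the weak NSP within the same factor, up to a slack in the proportion of supports (Corollary \ref{weak}). If $X$ has the NSP of order $k$ with constant $1$, whether or not we know it, then \eqref{lp} certifies each support of size $s<k^{2/3}$ (Corollary \ref{twothirds}). Under the planted clique hypothesis, none of these exponents can be improved in polynomial time (Theorem \ref{hard}). Without any hypothesis, our analysis of every level of the hierarchy is sharp up to an absolute constant (Theorem \ref{barrier}).

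We then treat noise and other norms. We end by returning to the coherence: for unit columns and $p\ge 2n$, a bound on $\mu$ of order $s^{-3/4}(\log p)^{-1/4}$ gives a closed-form certificate for most supports (Theorem \ref{coh}).

\subsection{Additional notation}
Throughout, $T\subset\{1,\ldots,p\}$ has cardinality $s$, with $1\le s<p$. For a matrix $A$, we write $A^t$ for its transpose, $\|A\|$ for its operator norm, $A_j$ for its $j$th column, $A_T$ for the submatrix of columns in $T$, and $A_{S,T}$ for the submatrix with rows in $S$ and columns in $T$. The norms $\|\cdot\|_q$ and the scalar product $\langle\cdot,\cdot\rangle$ are always entrywise, for vectors, matrices and tensors alike. The columns of $X$ are normalized only where this is stated; in that case $\mu=\max_{j\ne l}|\langle X_j,X_l\rangle|$.

For a tensor $Z\in(\R^p)^{\otimes d}$, we denote by $Z[T]$ its restriction to the indices in $T^d$. A \emph{fibre} of $Z$ is a vector of $\R^p$ obtained by fixing all indices but one. For a symmetric tensor $Y$ of order $2r$, we set
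\begin{align*}
\Tr Y=\sum_{i_1,\ldots,i_r}Y_{i_1i_1i_2i_2\cdots i_ri_r}.
\end{align*}
Statements on running time refer to matrices with rational entries.

\section{Background}
We first define the constants to be computed. We then recall the earlier results that we use or compare with.

\subsection{Weak NSP and its constants}
\begin{defi}
For $1\le q\le 2$, let $C_q(T)$ be the smallest $C\ge0$ such that
\begin{align*}
\|h_T\|_q\le C\,s^{1/q-1}\,\|h_{T^c}\|_1\qquad\text{for all }h\in\Ker(X),
\end{align*}
with $C_q(T)=\infty$ if there is none. We write $C(T)=C_2(T)$.
\end{defi}
H\"older's inequality gives $C_1(T)\le C_q(T)\le C(T)$. Basis Pursuit recovers all vectors supported in $T$ if and only if $C_1(T)<1$ \cite[Theorem 4.4]{FR}.

\begin{defi}[\cite{CH}]
The matrix $X$ satisfies weak-NSP$(s,C,\pi)$ if $C(T)\le C$ for at least a proportion $\pi$ of the sets $T$ of size $s$. For $\pi=1$, this is NSP$(s,C)$.
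\end{defi}
We denote by $W(s,\pi)\in[0,\infty]$ the smallest $C$ for which weak-NSP$(s,C,\pi)$ holds.

\subsection{Restricted isometries}
We say that $X$ satisfies RIP$(k,\delta)$ if $(1-\delta)\|b\|_2^2\le\|Xb\|_2^2\le(1+\delta)\|b\|_2^2$ whenever $b$ has at most $k$ nonzero entries. The first result below is the main step of the proof in \cite{Candes}. The second goes back to Rudelson and Vershynin \cite{RV}.

\begin{theo}[\cite{Candes}]\label{ripnsp}
RIP$(2k,\delta)$ implies NSP$(k,\sqrt2\,\delta/(1-\delta))$. In particular, RIP$(2k,1/3)$ implies NSP$(k,1)$.
\end{theo}

\begin{theo}[{\cite[Theorem 12.31]{FR}}]\label{bos}
There is an absolute constant $c>0$ with the following property. Let the rows of $A\in\{-1,1\}^{m\times d}$ be independent copies of a vector $a$ with $\E\,aa^t=I$. If $k\le c\,m/\log^4d$, then $A/\sqrt m$ satisfies RIP$(k,1/3)$ with probability at least $1-d^{-\log^3d}$.
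\end{theo}

\subsection{On the existing tests}
The classical test for one support is Tropp's Exact Recovery Condition \cite{Tropp04}. It writes $h_T$ as a linear function of $h_{T^c}$ on the kernel and bounds the columns of this linear map. For Gaussian designs it stops at $s$ of order $\sqrt n$. For all supports at once, there is evidence that the RIP cannot be certified efficiently beyond this order \cite{WBP,DKWB}.

The number $C(T)/\sqrt s$ is the Euclidean radius of the symmetric convex set $\{h_T: h\in\Ker(X),\ \|h_{T^c}\|_1\le1\}\subset\R^s$. Maximizing each coordinate gives this radius within a factor $\sqrt s$. For bodies given by an oracle, the best factor achievable in polynomial time has order $\sqrt{s/\log s}$ \cite{Brieden}. We know of no better published factor for $C(T)$ in terms of $s$ alone.

The closest algorithmic work is that of Hopkins and Tiegel \cite{HT}. They approximate the $2\to q$ norm of an explicit matrix in dimension $d$ within $d^{1/4-1/(2q)}$, for even $q$. Their loss, like ours, comes from passing through a Frobenius norm. Our problem is different: by duality, it concerns an operator from $\ell_2^s$ into a \emph{quotient} of $\ell_\infty$.

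Several of our tools are borrowed. The lifting $Z=hh^t$ with an entrywise $\ell_1$ constraint appears in the semidefinite test of \cite{AE}. The use of Minkowski's inequality to tensorize a norm bound is classical, see Beckner \cite{Beckner}. Approximating maxima through high moments follows Barvinok \cite{Barvinok}. Our reduction amplifies a clique by a product construction, in the spirit of \cite{BS}.

\subsection{The planted clique hypothesis}
Let $G(v,1/2)$ be the uniform random graph on $v$ vertices. The following standard hypothesis, discussed for instance in \cite{BB}, is used only in Theorem \ref{hard}.

\begin{hypo}\label{pc}
Fix $\eta\in(0,1/2)$. Consider $G(v,1/2)$, and the same graph with a clique added on a uniformly random set of $\lceil v^{1/2-\eta}\rceil$ vertices. No randomized polynomial time algorithm has acceptance probabilities on these two inputs that differ by at least $1/4$ for all large $v$.
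\end{hypo}

\section{Main results: the Null Space constant within a fourth root}

\subsection{The linear programs}
For $r\ge1$, let $\mathcal K_r$ be the space of symmetric tensors of order $2r$ all of whose fibres lie in $\Ker(X)$. Set
\begin{align*}
\Lambda_r(T)&=\sup\big\{\Tr Z[T]\ :\ Z\in\mathcal K_r,\ \|Z[T^c]\|_1\le1\big\},\\
L_r(T)&=\sqrt s\ \Lambda_r(T)^{1/(2r)}.
\end{align*}
This is a linear program of size $p^{O(r)}$, and for $r=1$ it is \eqref{lp}. Define also
\begin{align*}
\rho_r=\Bigg(\prod_{j=0}^{r-1}\frac{s+2j}{1+2j}\Bigg)^{1/(4r)}.
\end{align*}
Then $\rho_1=s^{1/4}$, and Lemma \ref{gauss} shows that
\begin{align}\label{rho}
\Big(\frac s{2r}\Big)^{1/4}\le\rho_r\le\Big(e\Big(1+\frac sr\Big)\Big)^{1/4}.
\end{align}

\begin{theo}\label{main}
For every $X\in\R^{n\times p}$, every $T$ and every $r\ge1$,
\begin{align*}
C(T)\ \le\ L_r(T)\ \le\ \rho_r\,C(T).
\end{align*}
Moreover, if $0<L_r(T)<\infty$, every optimal tensor has a nonzero fibre $h\in\Ker(X)$ such that $\sqrt s\,\|h_T\|_2\ge\rho_r^{-1}L_r(T)\,\|h_{T^c}\|_1$.
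\end{theo}

\begin{proof}
Let $h\in\Ker(X)$ with $\|h_{T^c}\|_1\le1$. The tensor $Z=h^{\otimes2r}$ is feasible and $\Tr Z[T]=\|h_T\|_2^{2r}$. This gives $C(T)\le L_r(T)$, also when $C(T)=\infty$.

Now let $Z$ be feasible, and let $\gamma$ be such that $\|h_T\|_2\le\gamma\|h_{T^c}\|_1$ for every fibre $h$ of $Z$. Lemma \ref{gauss} and then Lemma \ref{tensor} give
\begin{align}\label{chain}
\Tr Z[T]\ \le\ \rho_r^{2r}\,\|Z[T]\|_2\ \le\ (\rho_r\gamma)^{2r}\,\|Z[T^c]\|_1\ \le\ (\rho_r\gamma)^{2r}.
\end{align}
If $C(T)<\infty$, we may take $\gamma=C(T)/\sqrt s$, since the fibres lie in the kernel. Hence $L_r(T)\le\rho_rC(T)$.

Finally, assume that $0<L_r(T)<\infty$. Then $C(T)<\infty$, so every nonzero kernel vector has $h_{T^c}\neq0$. Apply \eqref{chain} to an optimal $Z$, taking for $\gamma$ the largest ratio $\|h_T\|_2/\|h_{T^c}\|_1$ among its nonzero fibres. We get $L_r(T)\le\rho_r\sqrt s\,\gamma$, which is the last claim.
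\end{proof}

For $r=1$, the certificate has a simple form. If $\Lambda_1(T)<\infty$, linear programming duality gives a matrix $M$ with $\|M\|_\infty\le\Lambda_1(T)$ and $\Tr Z[T]=\langle M,Z[T^c]\rangle$ on $\mathcal K_1$. In particular,
\begin{align*}
\|h_T\|_2^2=h_{T^c}^t\,M\,h_{T^c}\qquad\text{for all }h\in\Ker(X).
\end{align*}
Thus the linear identity behind the Exact Recovery Condition is replaced by a quadratic one.

\begin{coro}\label{weak}
Let $0<\pi<\pi'\le1$ and $\zeta\in(0,1)$. Draw $t\ge2(\pi'-\pi)^{-2}\log(2/\zeta)$ independent uniform supports of size $s$. Let $\widehat W$ be the smallest number such that $L_1(T)\le\widehat W$ for at least a proportion $(\pi+\pi')/2$ of them. Then, for every $X$, with probability at least $1-\zeta$,
\begin{align*}
W(s,\pi)\ \le\ \widehat W\ \le\ s^{1/4}\,W(s,\pi').
\end{align*}
\end{coro}

\begin{proof}
Let $\Phi$ be the distribution function of $L_1(T)$ for uniform $T$, and let $\widehat\Phi$ be its empirical version. By the Dvoretzky--Kiefer--Wolfowitz inequality \cite{Massart}, $\sup|\widehat\Phi-\Phi|\le(\pi'-\pi)/2$ with probability at least $1-2e^{-t(\pi'-\pi)^2/2}\ge1-\zeta$. On this event, $\Phi(\widehat W)\ge\pi$, and $C(T)\le L_1(T)$ gives the first inequality. By Theorem \ref{main}, $\Phi(w)\ge\pi'$ at $w=s^{1/4}W(s,\pi')$. Hence $\widehat\Phi(w)\ge(\pi+\pi')/2$, which gives the second.
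\end{proof}

\begin{coro}\label{twothirds}
Assume that $X$ satisfies NSP$(k,1)$, as it does under RIP$(2k,1/3)$. Then $L_1(T)<1$ for every $T$ with $s<k^{2/3}$. Moreover, $L_r(T)<1$ for every $T$ with $s\le k/3$ and every $r\ge6s^3/k^2$.
\end{coro}

\begin{proof}
Choose $T'\supset T$ with $|T'|=k$. On the kernel, $\|h_T\|_2\le\|h_{T'}\|_2\le\|h_{T^c}\|_1/\sqrt k$, so that
\begin{align}\label{nested}
C(T)\le\sqrt{s/k}.
\end{align}
Theorem \ref{main} gives $L_1(T)\le s^{3/4}k^{-1/2}$. In the second case, \eqref{rho} gives
\begin{align*}
L_r(T)^4\le e\Big(\frac{s^2}{k^2}+\frac{s^3}{rk^2}\Big)\le e\Big(\frac19+\frac16\Big)<1. &\qedhere
\end{align*}
\end{proof}

The assumption on $X$ only ensures that the test succeeds. Whenever $L_r(T)<1$ is observed, recovery on $T$ is proved, whatever $X$ is and however $T$ was chosen.

\subsection{Optimality of the exponents}

\begin{theo}\label{hard}
Assume Hypothesis \ref{pc}. Fix $\varepsilon\in(0,1/10)$, $q\in[1,2]$ and $0<\pi\le\pi'<1$. No randomized polynomial time algorithm performs any one of the following tasks with probability at least $2/3$ on all sufficiently large inputs.
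\begin{enumerate}
\item[(i)] Given $X$ and $T$, return a number between $C_q(T)$ and $s^{1/4-\varepsilon}C_q(T)$.
\item[(ii)] Given $X$ with unit columns and $T$ with $s\le n^{2/3+\varepsilon}$, accept if $\mu\le n^{-1/2}\log n$ and $X$ satisfies NSP$(\lfloor n/\log^7n\rfloor,1)$, and reject if Basis Pursuit fails on some vector supported in $T$.
\item[(iii)] Given $X$ and $s$, return a number between $W(s,\pi)$ and $s^{1/4-\varepsilon}W(s,\pi')$.
\end{enumerate}
\end{theo}

\begin{proof}
Set $\eta=\varepsilon/10$ and take a graph on $v$ vertices as in Hypothesis \ref{pc}. We speak of the null case and of the planted case. All events below have probability $1-o(1)$ as $v\to\infty$.

Let $N$ be the largest power of $4$ with $5N\le v$, and let $n$ be the smallest power of $4$ with $n\ge N^{3/2-3\eta}$. Put
\begin{align*}
m=n-N,\qquad \ell=\log^3N,\qquad\omega=N^{1/2-\eta}/10 .
\end{align*}
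Fix disjoint sets $V_0,\ldots,V_4$ of $N$ vertices each. Let $A_{ij}=1$ if $ij$ is an edge, and $A_{ij}=-1$ otherwise. Define $B\in\{-1,1\}^{N\times N^4}$ by
\begin{align}\label{defB}
B_{i,(j_1,j_2,j_3,j_4)}=A_{ij_1}A_{ij_2}A_{ij_3}A_{ij_4},\qquad i\in V_0,\quad j_a\in V_a .
\end{align}
Let $R\in\{-1,1\}^{m\times N^4}$ have independent uniform entries, independent of the graph. In the null case, Lemma \ref{null} gives
\begin{align}\label{H0}
\|z\|_2\le\frac{\ell}{\sqrt n}\|z\|_1\quad\text{and}\quad\|Bz\|_2\le\ell\,\|z\|_1\qquad\text{for all }z\in\Ker(R).
\end{align}
In the planted case, let $K_0$ be the part of the clique in $V_0$. Lemma \ref{planted} gives $|K_0|\ge\omega$, and a vector $z^*\in\Ker(R)$ with
\begin{align}\label{H1}
\|z^*\|_1=1\quad\text{and}\quad(Bz^*)_i\ge1/2\qquad\text{for all }i\in K_0 .
\end{align}

\emph{Task} (i). Let $F$ be the Sylvester--Hadamard matrix of order $N$, let $D$ be a diagonal matrix of fresh independent signs, and let $Q=DF/\sqrt N$, which is orthogonal. Set
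\begin{align*}
X=\begin{pmatrix}Q&B/\sqrt n\\0&R/\sqrt n\end{pmatrix},\qquad T=\{1,\ldots,N\},\qquad s=N .
\end{align*}
This matrix has $n$ rows, rational entries and unit columns. Its kernel consists of the vectors $h$ with $h_{T^c}=z\in\Ker(R)$ and $h_T=-Q^tBz/\sqrt n$. In the null case, \eqref{H0} gives
\begin{align}\label{small}
C_q(T)\le C(T)\le\ell\sqrt{N/n}.
\end{align}
In the planted case, let $u$ be the indicator vector of $K_0$. Each entry of $\sqrt N\,Q^tu$ is a sum of $|K_0|$ independent signs. By Hoeffding's inequality, $\|Q^tu\|_\infty\le2\sqrt{|K_0|\log N/N}$ with probability at least $1-2/N$. For the kernel vector $h$ associated with $z^*$, \eqref{H1} gives
\begin{align*}
|K_0|/2\le\langle Bz^*,u\rangle=\langle Q^tBz^*,Q^tu\rangle\le\sqrt n\,\|h_T\|_1\,\|Q^tu\|_\infty .
\end{align*}
Therefore
\begin{align}\label{large}
C_q(T)\ge C_1(T)\ge\frac14\sqrt{\frac{\omega}{\log N}}\ \sqrt{N/n}.
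\end{align}
The ratio of the bounds \eqref{large} and \eqref{small} is $N^{1/4-\eta/2-o(1)}$, which is much larger than $s^{1/4-\varepsilon}$. Comparing the output of an algorithm for (i) with a threshold would thus separate the two cases with advantage $1/3-o(1)$. This contradicts Hypothesis \ref{pc}.

\emph{Task} (ii). We use the same $X$ and $T$. Since $(3/2-3\eta)(2/3+\varepsilon)>1$, we have $s\le n^{2/3+\varepsilon}$. In the planted case, \eqref{large} gives $C_1(T)\ge N^{\eta-o(1)}>1$, so Basis Pursuit fails on some vector supported in $T$.

In the null case, let $k=\lfloor n/\log^7n\rfloor$. By \eqref{H0}, every $h\in\Ker(X)$ satisfies
\begin{align*}
\|h\|_2\le\frac{2\ell}{\sqrt n}\|h\|_1\le\frac{\|h\|_1}{2\sqrt k}.
\end{align*}
If $|S|=k$, it follows that $\|h_S\|_1\le\|h\|_1/2$. Hence $\|h\|_1\le2\|h_{S^c}\|_1$ and $\|h_S\|_2\le\|h_{S^c}\|_1/\sqrt k$, which is NSP$(k,1)$.

It remains to bound the coherence in the null case. The columns in $T$ are orthogonal. The scalar product of two distinct columns outside $T$ is a sum of $n$ independent signs divided by $n$. That of a column in $T$ with a column outside $T$ is a sum of $N$ independent signs divided by $\sqrt{Nn}$. Hoeffding's inequality and a union bound give $\mu=O(\sqrt{\log n/n})$. So an algorithm for (ii) would also separate the two cases.

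\emph{Task} (iii). Let $\widetilde B$ be obtained by repeating each row of $B$ exactly $N^5$ times. Set
\begin{align*}
\widetilde X=\begin{pmatrix}I_{N^6}&N^{-6}\widetilde B\\0&R\end{pmatrix},\qquad s=N .
\end{align*}
Its kernel vectors are $h=(-N^{-6}\widetilde Bz,\,z)$ with $z\in\Ker(R)$, and they satisfy $\|h\|_1\le2\|z\|_1$.

Let $T$ be a uniform support of size $N$. With probability at least $1-1/N$, it lies among the first $N^6$ indices. Let $\nu_i$ be the number of its elements that correspond to row $i$ of $B$. Then
\begin{align*}
\|h_T\|_2^2=N^{-12}\sum_{i\in V_0}\nu_i\,(Bz)_i^2,\qquad\|z\|_1\le\|h_{T^c}\|_1\le2\|z\|_1 .
\end{align*}
We have $\mathbb P(\nu_i\ge a)\le\binom NaN^{-a}\le1/a!$, so $\max_i\nu_i\le\log N$ for a proportion $1-o(1)$ of the supports. In the null case, \eqref{H0} therefore gives
\begin{align*}
W(s,\pi')\le N^{-11/2}\,\ell\sqrt{\log N}.
\end{align*}
In the planted case, $\sum_{i\in K_0}\nu_i$ is hypergeometric, with mean $(1-o(1))|K_0|$ and variance at most its mean. It is thus at least $\omega/2$ for a proportion $1-o(1)$ of the supports, and \eqref{H1} gives
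\begin{align*}
W(s,\pi)\ge N^{-11/2}\sqrt\omega/6 .
\end{align*}
The ratio of these bounds is again $N^{1/4-\eta/2-o(1)}$, and we conclude as for (i).
\end{proof}

For the programs $L_r$ themselves, the limit is unconditional and applies to every matrix with $p\ge2n$.

\begin{theo}\label{barrier}
Let $X\in\R^{n\times p}$ with $p\ge2n$, and let $s\le n$. At least a proportion $1-e^{-s/8}$ of the supports of size $s$ satisfy
\begin{align*}
L_r(T)\ge\rho_r\sqrt{\frac s{32\,n}}\qquad\text{for all }r\ge1 .
\end{align*}
On these supports, $L_r(T)<1$ requires $r>s^3/(2048\,n^2)$.
\end{theo}

\begin{proof}
Draw a uniform set $U$ of $2n$ indices, and then a uniform subset $T\subset U$ of size $s$. The set $T$ is a uniform support. Let $P$ be the orthogonal projector onto the space of kernel vectors supported in $U$. Its rank is at least $n$, so the numbers $P_{ii}\in[0,1]$, $i\in U$, have average at least $1/2$. Hoeffding's inequality for sampling without replacement \cite{Hoeffding} gives $\Tr P_{T,T}\ge s/4$ with probability at least $1-e^{-s/8}$. Assume that this holds.

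Let $g$ be a standard Gaussian vector in $\R^T$, and put $Z=\E\,(P_Tg)^{\otimes2r}\in\mathcal K_r$. This tensor has at most $(2n)^{2r}$ nonzero entries, and $\|P_T\|\le1$. By Lemma \ref{gauss},
\begin{align*}
\|Z[T^c]\|_1\le(2n)^r\|Z\|_2\le(2n)^r\,\|\E\,g^{\otimes2r}\|_2=(2n)^r\,(2r-1)!!\ \rho_r^{2r}.
\end{align*}
The vector $\theta=g/\|g\|_2$ is independent of $\|g\|_2$, and $\E\|P_{T,T}\theta\|_2\ge\E\,\theta^tP_{T,T}\theta\ge1/4$. By Jensen's inequality and Lemma \ref{gauss},
\begin{align*}
\Tr Z[T]=\E\|P_{T,T}\,g\|_2^{2r}\ge4^{-2r}\,\E\|g\|_2^{2r}=4^{-2r}\,(2r-1)!!\ \rho_r^{4r}.
\end{align*}
Hence $\Lambda_r(T)\ge\rho_r^{2r}(32n)^{-r}$. The last claim follows from \eqref{rho}.
\end{proof}

For large $n$, there are $n\times2n$ matrices satisfying NSP$(k,1)$ with $k$ proportional to $n$, for instance Gaussian ones \cite[Chapter 9]{FR}. Comparing Theorem \ref{barrier} with \eqref{nested}, we see that the factor $\rho_r$ in Theorem \ref{main} is sharp up to an absolute constant, for all $s$ and $r$.

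\subsection{Noise and other norms}
With noisy measurements, one needs an inequality on the whole of $\R^p$. Given $\lambda>0$, let $\gamma_\lambda(T)$ be the best constant in
\begin{align}\label{robust}
\|h_T\|_2\le\gamma\,\big(\|h_{T^c}\|_1+\lambda\|Xh\|_2\big),\qquad h\in\R^p .
\end{align}
If $\sqrt s\,\gamma_\lambda(T)<1$, then $X$ has the robust NSP relative to $T$, which yields the usual error bounds \cite[Section 4.3]{FR}.

\begin{prop}\label{ext}
Let $X$ and $T$ be arbitrary.
\begin{enumerate}
\item[(i)] The supremum of $\Tr Z[T]$ over the symmetric matrices $Z$ such that
\begin{align}\label{socp}
\|Z[T^c]\|_1+2\lambda\sum_{j\notin T}\|XZ_j\|_2+\lambda^2\|XZX^t\|_2\le1
\end{align}
lies between $\gamma_\lambda(T)^2$ and $\sqrt s\,\gamma_\lambda(T)^2$.
\item[(ii)] Let $1\le q\le2$ and $\gamma=s^{1/q-1}C_q(T)$. The supremum of $\sum_{i\in T}Z_{ii}^{q/2}$, over the feasible matrices of \eqref{lp} with nonnegative diagonal, lies between $\gamma^q$ and $\sqrt s\,\gamma^q$.
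\end{enumerate}
Thus convex programs of polynomial size give $\gamma_\lambda(T)$ within $s^{1/4}$, and $C_q(T)$ within $s^{1/(2q)}$.
\end{prop}

\begin{proof}
Both lower bounds follow by taking $Z=hh^t$. For the upper bounds, we may assume that the constants are finite.

(i) Write $\gamma=\gamma_\lambda(T)$. Let $Y$ be a matrix with rows $y_1,\ldots,y_p$. Applying \eqref{robust} to its columns and using Minkowski's inequality, we get
\begin{align*}
\Big(\sum_{i\in T}\|y_i\|_2^2\Big)^{1/2}\le\gamma\Big(\sum_{j\notin T}\|y_j\|_2+\lambda\|XY\|_2\Big).
\end{align*}
Since $Z$ is symmetric, the choices $Y=Z_T$, $Y=Z_j$ and $Y=ZX^t$ give
\begin{align*}
\|Z[T]\|_2&\le\gamma\Big(\sum_{j\notin T}\|Z_{T,j}\|_2+\lambda\|XZ_T\|_2\Big),\\
\|Z_{T,j}\|_2&\le\gamma\big(\|Z_{T^c,j}\|_1+\lambda\|XZ_j\|_2\big),\\
\|XZ_T\|_2&\le\gamma\Big(\sum_{j\notin T}\|XZ_j\|_2+\lambda\|XZX^t\|_2\Big).
\end{align*}
Together with \eqref{socp}, these give $\|Z[T]\|_2\le\gamma^2$, and so $\Tr Z[T]\le\sqrt s\,\gamma^2$.

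(ii) The Cauchy--Schwarz inequality and Lemma \ref{tensor} give
\begin{align*}
\sum_{i\in T}Z_{ii}^{q/2}\le\sqrt s\,\|Z[T]\|_q^{q/2}\le\sqrt s\,\gamma^q. &\qedhere
\end{align*}
\end{proof}

\subsection{A closed-form certificate under small coherence}
When the coherence is small, most supports can be certified without solving any program. Let $X$ have unit columns. Put $G=X^tX$, $H=G-I$, and
\begin{align*}
M(T)=H_TH_T^t-\frac sp\,HG,\qquad a(T)=\sqrt{s\,\|M(T)\|_\infty}.
\end{align*}

\begin{theo}\label{coh}
For every $T$ and every $h\in\R^p$,
\begin{align}\label{closed}
\|h_T\|_2\le a(T)\,\frac{\|h\|_1}{\sqrt s}+\Big(\|X_T\|+\sqrt{s/p}\ \|X\|\Big)\|Xh\|_2 .
\end{align}
In particular, if $C\in(0,1]$ and $a(T)\le C/2$, then $C(T)\le C$. Assume moreover that $p\ge2n$, $\alpha>0$ and
\begin{align*}
s^3\mu^4\log p\le\frac{C^4}{128\,(2+\alpha)}.
\end{align*}
Then $a(T)\le C/2$ for at least a proportion $1-2p^{-\alpha}$ of the supports of size $s$. Hence $X$ satisfies weak-NSP$(s,C,1-2p^{-\alpha})$.
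\end{theo}

\begin{proof}
We have $h_T=X_T^tXh-H_T^th$. Since $HG=G^2-G$,
\begin{align*}
\|H_T^th\|_2^2=h^tM(T)h+\frac sp\,h^t(G^2-G)h\le\|M(T)\|_\infty\|h\|_1^2+\frac sp\,\|X\|^2\|Xh\|_2^2 .
\end{align*}
This proves \eqref{closed}. On the kernel, $\|h\|_1\le\sqrt s\|h_T\|_2+\|h_{T^c}\|_1$ then gives $C(T)\le a(T)/(1-a(T))$ when $a(T)<1$. This is at most $C$ when $a(T)\le C/2\le1/2$.

Let $b=\mu^2s^{3/2}\sqrt{2(2+\alpha)\log p}$, so that $b\le C^2/8$. Write
\begin{align*}
M(T)=\Big(H_TH_T^t-\frac spH^2\Big)-\frac spH .
\end{align*}
For uniform $T$, the $(j,l)$ entry of the first term is $\sum_{i\in T}H_{ji}H_{li}$ minus its mean, and the summands lie in $[-\mu^2,\mu^2]$. By Hoeffding's inequality \cite{Hoeffding}, this entry exceeds $b/s$ in absolute value with probability at most $2p^{-2-\alpha}$. Hence $a(T)^2\le b+s^2\mu/p$ with probability at least $1-2p^{-\alpha}$.

Finally, the Welch bound \cite[Theorem 5.7]{FR} gives $\mu^2\ge(p-n)/(n(p-1))\ge1/p$. Therefore $s^2\mu/p\le s^2\mu^3\le b^{3/2}\le b$, and $a(T)^2\le2b\le C^2/4$.
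\end{proof}

\section{Conclusion}
For an arbitrary matrix, linear programming estimates the Null Space constant of a given support within $s^{1/4}$. With sampling and a slack in the proportion, it does the same for the constant of the weak NSP. Under the planted clique hypothesis, this exponent is the right one.

Some questions remain open. For $1\le q<2$, our algorithm has exponent $1/(2q)$, while our conditional lower bound is $1/4$; in particular, we do not improve on $\sqrt s$ for the exact criterion $C_1(T)$. Proposition \ref{ext} loses $s^{1/4}$ on the noise term as well, and we do not know whether this is necessary. Lastly, Theorem \ref{hard}(iii) concerns multiplicative approximation, and its instances have very small constants. It does not settle the complexity of deciding whether $W(s,\pi)<1$.

\appendix

\section{Technical lemm\ae}

\subsection{Two tensor inequalities}
\begin{lemm}\label{tensor}
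Let $q\ge1$ and $Z\in(\R^p)^{\otimes d}$. Assume that $\|h_T\|_q\le\gamma\|h_{T^c}\|_1$ for every fibre $h$ of $Z$. Then
\begin{align*}
\|Z[T]\|_q\le\gamma^d\,\|Z[T^c]\|_1 .
\end{align*}
\end{lemm}

\begin{proof}
We move the indices from $T$ to $T^c$ one at a time. For $0\le l\le d$, let
\begin{align*}
a_l=\sum_{J\in(T^c)^l}\Big(\sum_{I\in T^{d-l}}|Z_{J,I}|^q\Big)^{1/q},
\end{align*}
so that $a_0=\|Z[T]\|_q$ and $a_d=\|Z[T^c]\|_1$. Fix $l<d$ and $J\in(T^c)^l$, and let $I$ range over $T^{d-l-1}$. The assumption, applied to the fibres $(Z_{J,i,I})_{1\le i\le p}$, and Minkowski's inequality give
\begin{align*}
\Big(\sum_I\sum_{i\in T}|Z_{J,i,I}|^q\Big)^{1/q}
&\le\gamma\Big(\sum_I\Big(\sum_{j\notin T}|Z_{J,j,I}|\Big)^q\Big)^{1/q}\\
&\le\gamma\sum_{j\notin T}\Big(\sum_I|Z_{J,j,I}|^q\Big)^{1/q}.
\end{align*}
Summing over $J$ gives $a_l\le\gamma\,a_{l+1}$, and the result follows.
\end{proof}

\begin{lemm}\label{gauss}
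Let $g$ be a standard Gaussian vector in $\R^s$. Then
\begin{align*}
\E\|g\|_2^{2r}=(2r-1)!!\ \rho_r^{4r}\qquad\text{and}\qquad\|\E\,g^{\otimes2r}\|_2=(2r-1)!!\ \rho_r^{2r}.
\end{align*}
Every symmetric $Y\in(\R^s)^{\otimes2r}$ satisfies $\Tr Y\le\rho_r^{2r}\|Y\|_2$. Moreover, \eqref{rho} holds.
\end{lemm}

\begin{proof}
The first identity is the formula $\E\|g\|_2^{2r}=\prod_{j<r}(s+2j)$ for the moments of a chi-square variable. If $g'$ is an independent copy of $g$, then
\begin{align*}
\|\E\,g^{\otimes2r}\|_2^2=\E\langle g,g'\rangle^{2r}=(2r-1)!!\ \E\|g\|_2^{2r},
\end{align*}
which gives the second. By Wick's formula, $\langle\E\,g^{\otimes2r},Y\rangle$ is a sum over the $(2r-1)!!$ pairings of the indices. Since $Y$ is symmetric, each pairing contributes $\Tr Y$. The Cauchy--Schwarz inequality now gives the bound on $\Tr Y$.

For \eqref{rho}, note that
\begin{align*}
\frac s{2r}\le\frac{s+2j}{1+2j}\le\frac{s+j}{1+j}\qquad(0\le j<r).
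\end{align*}
The product of the upper bounds is $\binom{s+r-1}r\le(e(1+s/r))^r$.
\end{proof}

\subsection{The matrices built from a graph}
We keep the notation of the proof of Theorem \ref{hard}. For large $N$, we have $m\ge n/2\ge N$.

\begin{lemm}\label{null}
In the null case, \eqref{H0} holds with probability $1-o(1)$.
\end{lemm}

\begin{proof}
The rows of $B$ depend on disjoint sets of edges, so they are independent and identically distributed. By \eqref{defB}, the entries of a row are distinct products of independent signs, hence orthonormal. Theorem \ref{bos} thus applies to $B$, and it also applies to $R$. With probability $1-o(1)$, $R/\sqrt m$ satisfies RIP$(2k_1,1/3)$ and $B/\sqrt N$ satisfies RIP$(k_2,1/3)$, where $k_1$ has order $n/\log^4N$ and $k_2$ has order $N/\log^4N$.

Let $z\in\Ker(R)$. By Theorem \ref{ripnsp}, its $k_1$ largest entries have $\ell_2$ norm at most $\|z\|_1/\sqrt{k_1}$. The other entries are bounded by $\|z\|_1/k_1$, so their $\ell_2$ norm obeys the same bound. Hence
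\begin{align*}
\|z\|_2\le\frac{2\|z\|_1}{\sqrt{k_1}}=O(\log^2N)\,\frac{\|z\|_1}{\sqrt n}.
\end{align*}
Now split $z$ into blocks $z^{(1)},z^{(2)},\ldots$ of $k_2$ entries, in decreasing order of magnitude. Then $\|z^{(b+1)}\|_2\le\|z^{(b)}\|_1/\sqrt{k_2}$, and so
\begin{align*}
\|Bz\|_2\le2\sqrt N\sum_b\|z^{(b)}\|_2\le2\sqrt N\Big(\|z\|_2+\frac{\|z\|_1}{\sqrt{k_2}}\Big)=O(\log^2N)\,\|z\|_1 .
\end{align*}
Since $\ell=\log^3N$, both bounds in \eqref{H0} hold for large $N$.
\end{proof}

\begin{lemm}\label{planted}
In the planted case, with probability $1-o(1)$, we have $|K_0|\ge\omega$ and some $z^*\in\Ker(R)$ satisfies \eqref{H1}.
\end{lemm}

\begin{proof}
Let $K_a$ be the part of the clique in $V_a$. Its size is hypergeometric. Since $v\le20N$ and $\eta\le1/100$, its mean is at least $N(20N)^{-1/2-\eta}\ge2\omega$. By Chebyshev's inequality, $|K_a|\ge\omega$ for $a=0,\ldots,4$ with probability $1-o(1)$. Condition on the graph and on such a clique, and let $S=K_1\times\cdots\times K_4$. Then $m=o(|S|)$, and $B_{iJ}=1$ for all $i\in K_0$ and $J\in S$.

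Let $\Pi$ be the orthogonal projector of $\R^S$ onto the row space of $R_S$, and let $\mathbf 1\in\R^S$ be the vector of ones. Changing the sign of a column of $R$ preserves its law, so the off-diagonal entries of $\Pi$ have mean zero. Therefore
\begin{align*}
\E\|\Pi\mathbf 1\|_2^2=\E\,\mathbf 1^t\Pi\mathbf 1=\E\Tr\Pi\le m .
\end{align*}
By Markov's inequality, $\|\Pi\mathbf 1\|_2^2\le|S|/2$ with probability $1-o(1)$. On this event, $w=\mathbf 1-\Pi\mathbf 1$ satisfies
\begin{align*}
R_Sw=0,\qquad\langle\mathbf 1,w\rangle\ge|S|/2,\qquad\|w\|_1\le\sqrt{|S|}\,\|w\|_2\le|S| .
\end{align*}
Let $z^*$ be $w/\|w\|_1$, extended by zero outside $S$. For $i\in K_0$, we get $(Bz^*)_i=\langle\mathbf 1,w\rangle/\|w\|_1\ge1/2$.
\end{proof}

\end{document}
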